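# Beyond the Join of Samples: The Exact I/O Complexity of Online Approximate Query Processing on Snowflake Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Online approximate query processing estimates a join aggregate by sampling blocks from each table and joining the samples. When $k+1$ tables of $\Theta(n)$ blocks are joined on keys, this can take $n^{1-1/(k+1)}$ block reads before the samples join at all. We show that this is not the true limit, and we determine the limit for every snowflake query on data of bounded skew. For all but finitely many errors $\varepsilon$, the optimal number of reads is $\Theta(n^{1-1/(m+1)})$. Here $m$ is an approximate degree of the query in which a monomial pays for every table on its join paths. We then compute this degree up to an absolute constant for every schema tree, every sampling plan, every error, and every read-once nesting of `AND`, `OR`, `EXISTS` and `NOT EXISTS`. Logarithms of sampling rates add along a chain of joins but combine in quadrature across branches. On a star, $m=\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$, so a wide join can be estimated without seeing a single joined row.

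## 1 Introduction

Zhu et al. [1] ask for approximate query processing (AQP) that guarantees its error in advance, maintains no auxiliary data, and leaves the database system unchanged. Their system, PilotDB, samples blocks from the large tables independently, joins the samples, and scales up the result. A pilot query chooses the sampling rates.

This *join of samples* is the standard estimator in the absence of indexes [2–5], and it has a well-known weakness. If a fact table and $k$ dimension tables are each sampled at rate $\theta$, a joined row survives with probability $\theta^{k+1}$. Suppose every table has $\Theta(n)$ blocks and the tables are clustered alike. Then the join of the samples is usually empty until $\theta$ reaches $n^{-1/(k+1)}$. The usual remedies are synopses [6], indexes [7] and coordinated samplers [5, 8]. They require maintenance or a full scan.

We ask whether this weakness belongs to the estimator or to the problem. For snowflake queries we answer this question completely, up to constants.

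**What samples reveal.** Even when the full join of the samples is empty, many small sub-joins are not. We prove that the samples reveal the statistics of these sub-joins and essentially nothing more. The best possible error is therefore the error of the best approximation of the query by sub-joins.

**How large the sub-joins must be.** For read-once nested conditions, this approximation problem has a closed-form answer up to an absolute constant. With equal table sizes, sub-joins with

$$m=\Theta\Big(\max_\lambda\sum_{v=1}^k\min\big\{1,\sqrt{\lambda_v\ln(1/\varepsilon)}\big\}\Big)$$

dimension tables are necessary and sufficient. Here $\lambda$ ranges over probability distributions on the dimension tables, and $\lambda_v$ is the mass of the subtree rooted at table $v$. Table 1 lists special cases.

**Table 1.** The best speedup over a full scan is $\Theta(n^{1/(m+1)})$. The join of samples corresponds to $m=k$. We write $L=\ln(1/\varepsilon)$ and assume $\varepsilon\le1/6$.

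| Schema with $k$ dimension tables | Optimal $m$, up to an absolute constant |
|---|---|
| Star | $\min\{k,\sqrt{kL}\}$ |
| Complete binary tree | $\min\{k,\sqrt{kL}\}$ |
| $k/h$ chains of length $h$ | $\min\{k,\sqrt{khL}\}$ |
| One chain | $k$ |

Our contributions are the following.

1. We give a finite-sample confidence interval built from sub-joins, and a matching lower bound for all estimators (§3).
2. We determine the path-weighted approximate degree of every read-once nested condition, at every error (§4).
3. We deduce the I/O complexity against all adaptive algorithms. We also give a pilot procedure for relative error whose exponent is optimal for each distribution of predicate values (§5).

## 2 Overview

We first describe the obstacles (§2.1). We then fix the queries (§2.2) and the error semantics (§2.3).

### 2.1 Background and Challenges

**Statistical Challenges.** A variance calculation constrains only the estimator for which it is made. A lower bound for all estimators must also handle sampled dimension rows that join no sampled fact row. These rows are numerous, and they are correlated with the rows that do join.

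**Analytic Challenges.** Approximating a conjunction by short conjunctions is classical [10, 11]. In a snowflake, however, a predicate is visible only if every table on its join path is sampled, and predicates with a common path share that cost. An argument that loses a constant factor at each level of nesting gives an error exponential in the depth. Both of our bounds therefore use recursions that lose nothing.

### 2.2 Supported Queries

**Schema.** The tables $T_0,\dots,T_k$, with $k\ge1$, form a tree rooted at the fact table $T_0$. Each dimension table has a primary key. Its parent has a foreign key to it, and referential integrity holds. Each of the $N$ fact rows thus *reaches* exactly one row of every table.

**Queries.** There are $a$ predicates, each evaluated on the rows of one table. A fact row $r$ has a pattern $x(r)\in\{-1,1\}^a$ of predicate values, where $1$ means true. The *profile* $\mu$ of a database is the distribution of $x(r)$ over its fact rows. A query is any function $f:\{-1,1\}^a\to[0,1]$, and its answer is $Q=\mathbb E_\mu f$. For Boolean $f$, this is a `COUNT` divided by $N$.

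**Storage.** Table $T_v$ has $n_v$ blocks of $b$ rows, in an arbitrary layout. Fix an integer $n\ge2$ that divides $n_0$ and satisfies $n_v\ge4n$ for $v\ge1$. A database is *admissible* if no block is reached from more than $N/n$ fact rows. Some such bound is needed, since otherwise one unread block could decide the answer. An algorithm learns about the data only by reading blocks.

**Plans.** A plan samples each block of $T_v$ independently with probability $\theta_v>0$. We write
$$q=\theta_0n_0,\qquad \ell_v=\ln(1/\theta_v)\quad(v\ge1),$$
and assume $q\le n$.

### 2.3 Error Specifications and Semantics

A guarantee must hold with probability at least $1-\delta$ on every admissible database. We consider additive error, $|\hat Q-Q|\le\varepsilon$, and relative error, $|\hat Q-Q|\le\varepsilon Q$. Throughout, $C$ denotes a constant that depends only on $k$ and $a$.

## 3 Estimating a Join from Its Sub-Joins

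This section shows what a plan can learn (§3.1) and that it can learn no more (§3.2).

### 3.1 Confidence Intervals from Sub-Joins

**Statistical Intuition.** For a set $A$ of predicates, let $x_A=\prod_{i\in A}x_i$. To evaluate $x_A$ on a fact row, we need the dimension tables on the paths from $T_0$ to the predicates in $A$. The *cost* $\ell(A)$ is the sum of $\ell_v$ over these tables, each counted once. A sampled fact row finds all the rows it needs with probability $e^{-\ell(A)}$. Hence $\mathbb E_\mu x_A$ should be estimable when $\ell(A)$ is below $\ln q$.

**Formal Description.** The cost of a multilinear polynomial is the largest cost of its monomials. Cost is subadditive under multiplication. Define

$$\mathrm{err}(W)=\min\{\|f-p\|_\infty:\ p\text{ has cost}\le W\},\qquad D_\varepsilon=\min\{W\ge0:\mathrm{err}(W)\le\varepsilon\}.$$

The answers that the cheap sub-joins leave possible form the interval

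$$I_W(\mu)=\{\mathbb E_\nu f:\ \nu\text{ is a distribution with }\mathbb E_\nu x_A=\mathbb E_\mu x_A\text{ whenever }\ell(A)\le W\}.$$

For any linear space $V$ of functions on the cube, linear programming duality gives

$$\min_{p\in V}\|f-p\|_\infty=\max\{\langle\psi,f\rangle:\ \|\psi\|_1\le1,\ \psi\perp V\}.\tag{1}$$

If $V$ contains the constants, then $\psi$ is half the difference of two distributions. So the longest interval $I_W(\mu)$ has length $2\,\mathrm{err}(W)$.

**Procedure 1.** Draw the block samples once.

1. For each $A$, join the fact sample with the samples of the tables needed for $A$. Let $\hat m_A$ be the sum of $x_A$ over this sub-join, divided by $N\theta_0e^{-\ell(A)}$.
2. Set $\eta_A=\sqrt{2^a(k+1)e^{\ell(A)}/(q\delta)}$.
3. Return the range $\hat I$ of $\mathbb E_\nu f$ over all distributions $\nu$ with $|\mathbb E_\nu x_A-\hat m_A|\le\eta_A$ for every $A$. If there is no such $\nu$, return $[0,1]$.

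Step 1 consists of ordinary `SUM` queries, and step 3 of two linear programs.

**Theorem 3.1.** *On every admissible database, the following holds with probability at least $1-\delta$. The interval $\hat I$ contains $Q$, and for every $W\ge0$, every point of $\hat I$ is within $C\sqrt{e^W/(q\delta)}$ of $I_W(\mu)$.*

### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Suppose $\theta_v\le1/2$ for $v\ge1$. Let $\mu_0,\mu_1,\mu_2$ be distributions that agree on all monomials of cost less than $W$. There are random admissible databases $\mathcal D_0,\mathcal D_1,\mathcal D_2$, with blocks in uniformly random order, such that:*

1. *the profile of $\mathcal D_h$ is the empirical distribution of $n$ independent draws from $\mu_h$;*
2. *the samples of any two of them have total variation distance at most $C\big(qe^{-W}+\sqrt{q/n}\big)$.*

The three databases have the same dimension tables and differ only in the fact table. Unreferenced dimension rows supply enough noise to hide the correlations described in §2.1. The proofs of both theorems are in Appendix A.

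## 4 The Cost of Deep Nested Queries

Section 3 reduces sample planning to computing $D_\varepsilon$. We now compute it for a broad class of queries.

A *nested condition* on $T_v$ is one of the following:

- a predicate of $T_v$, or its negation;
- $\varphi\wedge\varphi'$ or $\varphi\vee\varphi'$, for nested conditions $\varphi,\varphi'$ on $T_v$;
- a lookup $\mathrm{EXISTS}_u\,\varphi$, where $T_u$ is a child of $T_v$ and $\varphi$ is a nested condition on the referenced row of $T_u$.

Let $f$ be the indicator of a nested condition on $T_0$ that uses each predicate and each dimension table exactly once. Using only $\wedge$ gives the usual snowflake join with selections. `NOT EXISTS` is covered as well, because referential integrity lets us push negations to the predicates.

### 4.1 Constant Error

**Intuition.** A lookup must be paid for before anything below it is visible, so its cost should add. Across branches, approximation should save a square root. Define the *width* $w$ by

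$$w(\text{predicate})=0,\qquad w(\mathrm{EXISTS}_u\varphi)=\ell_u+w(\varphi),$$
$$w(\varphi\wedge\varphi')=w(\varphi\vee\varphi')=\sqrt{w(\varphi)^2+w(\varphi')^2}.$$

**Theorem 4.1.** *For every nested condition and every $0<\varepsilon<1/2$,*
$$\frac{1-2\varepsilon}{1+2\varepsilon}\,w\ \le\ D_\varepsilon\ \le\ \frac w\varepsilon.$$

For the upper bound, we treat the condition as an electrical network in which each lookup is a delay line. For the lower bound, we build a family of rotations under which a monomial oscillates no faster than its cost.

### 4.2 Every Error

**Formalization.** For a distribution $\lambda$ on the predicates, let $\lambda_v$ be the mass of the predicates in the subtree rooted at $T_v$. For $L\ge1$, define

$$\omega_L=\max_\lambda\sum_{v=1}^k\ell_v\min\{1,\sqrt{L\lambda_v}\}.$$

Cauchy–Schwarz and induction give $\omega_1=w$. For large $L$, $\omega_L$ equals $\sum_v\ell_v$. The maximum is unchanged if $\lambda$ ranges over distributions on dimension tables, because every leaf table has a predicate.

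**Theorem 4.2.** *For every nested condition and every $0<\varepsilon\le1/6$, we have $D_\varepsilon=\Theta(\omega_{\ln(1/\varepsilon)})$. The implied constants are absolute.*

In particular, the cost depends on the schema and the rates but not on the Boolean connectives. Combining this with §3 gives a planning rule.

**Corollary 4.3.** *Fix $\varepsilon\le1/12$ and $\delta\le1/5$, and let $\omega=\omega_{\ln(1/\varepsilon)}$. There are absolute constants $c_1,c_2>0$ and a constant $K=K(k,a,\varepsilon,\delta)$ such that, for large $n$:*

1. *If $\ln q\ge c_2\omega+K$, the midpoint of $\hat I$ guarantees additive error $\varepsilon$.*
2. *If $\ln q\le c_1\omega-K$, $q\le n/K$, and $\theta_v\le1/2$ for all $v\ge1$, then no estimator guarantees additive error $\varepsilon$ under this plan.*

By comparison, the join of samples needs $\ln q\ge\sum_v\ell_v-O(1)$ on tables that are clustered alike.

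## 5 Evaluation

Our evaluation is analytic. Throughout this section every table has $4n$ blocks, so admissibility lets a block carry four times its average share of fact rows. We measure $\mathrm{err}$, $I_m$ and $D_\varepsilon$ with unit costs $\ell_v=1$. We fix the query, $\varepsilon$, and $\delta\le1/5$, and let $n\to\infty$. Algorithms may choose block addresses adaptively, and $f$ is arbitrary.

### 5.1 The Optimal Speedup

**Theorem 5.1.** *Let $m\ge1$ and $\mathrm{err}(m)<\varepsilon<\mathrm{err}(m-1)$. The worst-case number of block reads needed to guarantee additive error $\varepsilon$ is*
$$\Theta\big(n^{1-1/(m+1)}\big).$$

For nested conditions, Theorem 4.2 evaluates $m=D_\varepsilon$. Table 1 follows by applying Cauchy–Schwarz to each level of the tree, and by taking $\lambda$ uniform on the leaves.

The join of samples has the optimal exponent exactly when $m=k$. For a nested condition this happens whenever $\varepsilon<2^{-a}$, since the coefficient of the full monomial in $f$ is $\pm2^{-a}$. At constant error, by contrast, every schema of bounded depth has $m=\Theta(\sqrt k)$.

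**Example.** Take a star join with ten dimension predicates, and let $t$ count those that fail. Let $\mathsf T_6$ be the Chebyshev polynomial of degree six. Then $\mathsf T_6((11-2t)/9)/\mathsf T_6(11/9)$ equals $1$ at $t=0$ and has magnitude below $0.04$ at $t=1,\dots,10$. So $O(n^{6/7})$ reads give error $4\%$ of $N$, whereas the join of samples needs order $n^{10/11}$.

### 5.2 A Priori Relative Error

The next procedure plays the role of PilotDB's pilot stage.

**Procedure 2.** For $j=0,\dots,k$, run Procedure 1 with equal rates, $q=n^{j/(j+1)}\ln n$, and failure probability $\delta/(k+1)$. If $\hat I=[\alpha,\beta]$ satisfies $\beta-\alpha\le\varepsilon(\beta+\alpha)$, return $2\alpha\beta/(\alpha+\beta)$, or $0$ if $\beta=0$. If no round succeeds, or if $q$ exceeds $n$, run the exact query.

Write $\rho([\alpha,\beta])=(\beta-\alpha)/(\beta+\alpha)$, and let $0<\varepsilon<1$.

**Theorem 5.2.** *Procedure 2 guarantees relative error $\varepsilon$ on every admissible database. Moreover, fix $\mu$ with $\mathbb E_\mu f>0$ and $\rho(I_m(\mu))<\varepsilon<\rho(I_{m-1}(\mu))$.*

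1. *On admissible databases with profile $\mu+o(1)$, Procedure 2 reads $O(n^{1-1/(m+1)}\log n)$ blocks with probability at least $1-\delta-o(1)$.*
2. *Every algorithm with the same guarantee reads $\Omega(n^{1-1/(m+1)})$ blocks, with probability at least $1/2$, on some such databases.*

## 6 Related Work

**Sampling over Joins.** The loss of rows in a join of samples was analyzed in [2, 6]. Its variance and limit laws are studied in [1, 3, 4]. Huang et al. [5] optimize offline samples for two tables, or for several tables with a common key. Narayanan et al. [9] give instance-optimal block sampling for one table. We know of no earlier bounds that determine the cost of index-free estimation over a join tree.

**Learning from Erased Data.** A star join with one row per block and no shared dimension rows is close to lossy population recovery [12–14], which also uses linear programming. The sharp erasure bounds there concern dimensions that are large relative to $1/\theta$. Our regime is the opposite one, and erasures propagate down a tree. Moment matching is a standard route to sampling lower bounds [16, 17]. Its link with approximate degree appears in [15].

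**Approximate Degree.** For a conjunction on a star with unit costs, Theorem 4.2 is the known bound for AND [10, 11]. Unweighted read-once formulas on $a$ variables have approximate degree $\Theta(\sqrt a)$ at constant error, by Reichardt [18] and Aaronson et al. [19]. Theorems 4.1 and 4.2 add costs that are shared along paths, and treat all errors.

Our lower bound extends the spectral method of [19]. Recursions like that for $w$ arise in quantum search with variable times and on decision trees [20, 21]. Our upper bound draws on the scattering and electrical views of formulas in [22, 23]. Cutting a formula into pieces is a standard device, used for example in [25].

## 7 Conclusion

On snowflake schemas, block samples reveal the sub-joins of cost up to about $\ln q$ and no more. This determines the I/O complexity of AQP with a priori guarantees. On wide schemas, it improves the speedup from $n^{1/(k+1)}$ to $n^{1/\Theta(\sqrt k)}$ at constant error. The results are asymptotic in $n$, and we have not tested them experimentally. Cyclic and many-to-many joins remain open.

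## A Proofs of Theoretical Statements

Besides (1), we use three published results.

- **Hoffman's bound [26].** A point that violates a feasible linear system by at most $\eta$ lies within $H\eta$ of a solution. The constant $H$ depends only on the constraint matrix.
- **Bernstein's inequality [27].** If $g(s)$ is a finite sum of terms $c\,e^{i\xi s}$ with real $|\xi|\le W$, then $|g'(0)|\le W\sup_{s\in\mathbb R}|g(s)|$.
- **Sherstov's theorem [24].** Let $p:\{-1,1\}^M\to[-1,1]$ be a polynomial and let $\eta>0$. There is a polynomial $\tilde p$ of degree $O(\deg p+\log(1/\eta))$ with $|\tilde p(y+\zeta)-p(y)|\le\eta$ for all $y\in\{-1,1\}^M$ and $\zeta\in[-1/3,1/3]^M$.

### A.1 Proof of Theorem 3.1

Fix $A$. Let $B_r$ indicate that the fact row $r$ appears in the sub-join for $A$, and put $\pi=\mathbb EB_r=\theta_0e^{-\ell(A)}$. The estimate $\hat m_A$ is unbiased.

The covariance of $B_r$ and $B_{r'}$ is nonnegative, and it vanishes unless the two rows reach a common block.

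- There are $N^2/n_0$ ordered pairs in a common fact block. Each has covariance at most $\pi$.
- At most $kN^2/n$ other pairs share a dimension block. Each has covariance at most $\theta_0\pi$.

Since $q\le n$,
$$\operatorname{Var}\hat m_A\le\frac1{n_0\pi}+\frac{k\theta_0}{n\pi}\le\frac{(k+1)e^{\ell(A)}}q.$$

By Chebyshev's inequality and a union bound, $\mu$ is feasible in step 3 with probability at least $1-\delta$. In that case $Q\in\hat I$, and every feasible $\nu$ satisfies $|\mathbb E_\nu x_A-\mathbb E_\mu x_A|\le2\eta_A$ for all $A$. Apply Hoffman's bound to the system defining $I_W(\mu)$. For given $a$, only finitely many constraint matrices occur, so the constant is uniform. ∎

### A.2 Proof of Theorem 3.2

It suffices to treat $b=1$. For general $b$, replace each row by a block of $b$ rows, and tag every key of the $j$-th row with $j$.

**Construction.** A *copy labelled $x$* consists of one new row in each dimension table. These rows are linked along the schema, and their predicate values are given by $x$.

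Create $n$ independent gadgets. Each draws independent patterns $X^h\sim\mu_h$ for $h=0,1,2$ and contains a copy labelled by each. In $\mathcal D_h$, the gadget also has $n_0/n$ fact rows. They point to copy $h$ and take their own predicate values from $X^h$.

Add $n-1$ unreferenced *decoy* copies with independent uniform labels. Fill the rest of each dimension table with padding rows that point only to padding rows. At least one such row exists in each table. Finally, permute the key names and the row order of each table uniformly at random.

The database is admissible and satisfies claim 1. We may tell the observer which rows are padding. Their structure is independent of $h$ and of everything else, so we ignore them.

**A summary of the sample.** A *fragment* is a connected component of the sampled dimension rows of one copy. Its *type* $\tau$ records its tables and predicate values. There are at most $2^{k+a}$ types. Let $\pi_\tau$ be the product of the rates of the tables in $\tau$.

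For a gadget $g$, define the following.

- $J_g$ is the number of its sampled fact rows.
- If $J_g>0$, then $S_g$ is the set of dimension tables reached from those rows through sampled rows. The record $F_g$ consists of $S_g$ and the predicate values seen on $S_g\cup\{0\}$. If $J_g=0$, then $F_g$ is empty.
- $Y_g$ is the vector of fragment counts, by type, over its three copies.

Let $Z$ be the vector of fragment counts over the decoys. The list of pairs $(J_g,F_g)$ and the vector $Z+\sum_gY_g$ determine the sample up to key names and addresses. Names and addresses are uniformly random, so it suffices to compare these summaries.

**Coupling the gadgets.** Fix $h$ and $h'$. The vector $Y_g$ is independent of $J_g$ and has the same law in both databases. Couple the gadgets independently, using the same $J_g$ in both.

If $J_g=0$, use the same $Y_g$. If $J_g>0$, use the same $S_g$. When $\sum_{v\in S_g}\ell_v<W$, the values on $S_g\cup\{0\}$ have the same law in both databases, because all their moments agree. In that case we also use the same $F_g$. Then draw each $Y_g$ from its conditional law.

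We have $\mathbb P[J_g>0]\le q/n$. Each fixed set of tables of cost at least $W$ is fully sampled with probability at most $e^{-W}$. So the two lists of pairs differ with probability at most $2^kqe^{-W}$.

Let $\Delta=\sum_g(Y_g^h-Y_g^{h'})$. Its summands are independent and centered, and they vanish when $J_g=0$. Also $0\le Y_{g,\tau}\le3$ and $\mathbb EY_{g,\tau}\le3\pi_\tau$, so $\mathbb EY_{g,\tau}^2\le9\pi_\tau$. Therefore
$$\mathbb E|\Delta_\tau|\le\sqrt{n\cdot(q/n)\cdot18\pi_\tau}=\sqrt{18q\pi_\tau}.\tag{2}$$

**Smoothing by decoys.** Since the rates are at most $1/2$, a decoy contributes the zero vector with probability at least $2^{-k}$. It contributes the unit vector $e_\tau$ with probability at least $p_\tau=2^{-k-a}\pi_\tau$. We may thus regard each decoy as being, with probability $2p_\tau$, a fair choice between $0$ and $e_\tau$.

The number $B$ of such choices is $\mathrm{Bin}(n-1,2p_\tau)$. Shifting $\mathrm{Bin}(B,1/2)$ by one changes it in total variation by its largest atom, which is at most $(B+1)^{-1/2}$. Since $\mathbb E[1/(B+1)]\le1/(2p_\tau n)$,
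$$d_{\rm TV}(Z,Z+e_\tau)\le(2p_\tau n)^{-1/2}.$$

The vector $Z$ is independent of the gadgets. Condition on the coupled gadgets, apply the triangle inequality to the shift $\Delta$, and average using (2). The distance between the summaries is at most
$$2^kqe^{-W}+\sum_\tau\frac{\mathbb E|\Delta_\tau|}{\sqrt{2p_\tau n}}\le2^kqe^{-W}+3\cdot2^{3(k+a)/2}\sqrt{q/n}.\qquad∎$$

### A.3 Proof of Theorem 4.1

This proof and the next use only the parse tree, which we call a *formula*. Its leaves are literals on distinct variables, its binary nodes are gates, and its unary nodes are lookups with costs. A monomial pays for all nodes on the paths from the root to its variables.

**Upper bound.** First assume that the costs are integers, and give each leaf cost $1$ and width $1$.

Call a power series $\sum_ja_j(x)z^j$ *cheap* if each $a_j$ is a polynomial of cost at most $j$. Then $a_0$ is a constant. Cheap series are closed under sums and products, and under reciprocals when $a_0\ne0$.

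For each subformula we define a rational function $R(z)$ with real coefficients depending on $x$. Write $Y=(1+R)/(1-R)$.

- For a leaf with value $y\in\{-1,1\}$, let $R=yz$.
- For a lookup of cost $\ell$ with child $1$, let $R=z^\ell R_1$.
- For $\vee$ with children $1,2$, let $Y=(w_1Y_1+w_2Y_2)/w$.
- For $\wedge$ with children $1,2$, let $1/Y=(w_1/Y_1+w_2/Y_2)/w$.

By induction, $R$ is cheap for the costs of its subformula. Also $|R|<1$ in the open unit disc, which is equivalent to $\operatorname{Re}Y>0$.

Fix $s>0$ and evaluate at $z=r=e^{-s}$, where $Y$ is real and positive. We claim that
$$\text{false}\ \Rightarrow\ Y\le sw/2,\qquad\text{true}\ \Rightarrow\ 1/Y\le sw/2.\tag{3}$$

At a leaf, the quantity in question is $\tanh(s/2)\le s/2$.

At a lookup, $Y=(Y_1+t)/(1+tY_1)$ with $t=\tanh(s\ell/2)$. Hence $Y\le Y_1+s\ell/2$ and $1/Y\le1/Y_1+s\ell/2$.

At a false $\vee$, we have $Y\le s(w_1^2+w_2^2)/(2w)=sw/2$. At a true $\vee$ with true child $i$, we have $Y\ge(w_i/w)\cdot2/(sw_i)=2/(sw)$. The case of $\wedge$ is symmetric. This proves (3).

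Let $\sigma=2f-1$. At the root, (3) gives $1-\sigma R(r)\le sw$. For an integer $m\ge1$, consider the kernel
$$K(t)=\frac{1-r^2}{1-r^{2m}}\Big|\sum_{j<m}r^je^{ijt}\Big|^2\le\coth\Big(\frac{sm}2\Big)\frac{1-r^2}{|1-re^{it}|^2}.$$
It is nonnegative, has mean $1$, and has degree $m-1$. The last fraction is the Poisson kernel.

The function $R$ is rational and bounded, so it extends continuously to the unit circle. Define
$$P(x)=\frac1{2\pi}\int_0^{2\pi}K(t)\operatorname{Re}R(e^{it})\,dt.$$
This is a fixed linear combination of $a_0,\dots,a_{m-1}$, so it has cost at most $m-1$. Since $1-\sigma\operatorname{Re}R\ge0$, the Poisson formula gives
$$0\le1-\sigma P\le\coth(sm/2)\,(1-\sigma R(r))\le sw\coth(sm/2).$$

Approximate $f$ by $(1+P)/2$ and let $s\to0$. This gives $\mathrm{err}(m-1)\le w/m$. Taking $m=\lceil w/\varepsilon\rceil$ yields $D_\varepsilon\le w/\varepsilon$.

For the original costs, replace each $\ell$ by $\lceil M\ell\rceil$ and give the leaves cost $1$. Every monomial now costs at least $M$ times as much as before, and the new width is $Mw+O(1)$. Let $M\to\infty$.

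**Lower bound.** For each subformula, work in the space of functions on its inputs. We construct:

- nonnegative unit vectors $u^+$ and $u^-$, supported on true and false inputs respectively;
- an entrywise nonnegative symmetric matrix $\Gamma$ with $\langle u^+,\Gamma u^-\rangle=w$;
- unitary matrices $U(s)$ with $U(0)=I$ and $U'(0)=i\Gamma/2$.

At a leaf, $u^\pm$ are the two basis vectors, $\Gamma=0$, and $U=I$.

At a lookup of cost $\ell$, keep the vectors $u^\pm$ of the child. Put $X=u^+(u^-)^{\mathsf T}+u^-(u^+)^{\mathsf T}$, and set
$$\Gamma=\Gamma_1+\ell X,\qquad U(s)=U_1(s)\,e^{is\ell X/2}.$$

At a gate, set $U=U_1\otimes U_2$ and $\Gamma=\Gamma_1\otimes I+I\otimes\Gamma_2$. Let $\alpha_i=w_i/w$, or $\alpha_i=1/\sqrt2$ if $w=0$. For $\wedge$, set
$$u^+=u_1^+\otimes u_2^+,\qquad u^-=\alpha_1\,u_1^-\otimes u_2^++\alpha_2\,u_1^+\otimes u_2^-.$$
For $\vee$, exchange the signs. Since $u_i^+\perp u_i^-$, we get $\langle u^+,\Gamma u^-\rangle=\alpha_1w_1+\alpha_2w_2=w$.

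View a monomial $x_A$ as a diagonal matrix. We claim that the entries of $U(s)^*x_AU(s)$ have frequencies of magnitude at most $\ell(A)$.

If $A$ avoids a subformula, then $x_A$ acts there as the identity, and the unitary of that subformula cancels. At a gate, frequencies add. At a lookup that $A$ meets, conjugation by $e^{is\ell X/2}$ adds at most $\ell$, because the eigenvalues of $X$ lie in $\{-1,0,1\}$. The claim follows by induction.

Now let $p$ have cost $W$ and error at most $\varepsilon$. Put $P=2p-1$ and
$$g(s)=\langle u^+,U(s)^*PU(s)u^-\rangle.$$
Then $|g|\le1+2\varepsilon$, and the frequencies of $g$ have magnitude at most $W$. On the other hand,
$$|g'(0)|=\frac12\sum_{x,y}u^+(x)\,\Gamma_{xy}\,u^-(y)\,\big(P(x)-P(y)\big)\ge(1-2\varepsilon)w.$$
Bernstein's inequality gives $(1-2\varepsilon)w\le(1+2\varepsilon)W$. ∎

### A.4 Proof of Theorem 4.2

The quantity $\omega_L$ is nondecreasing in $L$, and $\omega_{cL}\le\sqrt c\,\omega_L$ for $c\ge1$. So it suffices to prove, for integers $L\ge1$, that
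$$D_{e^{-L}}=O(\omega_L)\qquad\text{and}\qquad\omega_L\le9D_{6^{-L}}.$$

**A decomposition.** Fix $t>0$, and call a node *heavy* if its width exceeds $t$. Width never decreases toward the root. So the heavy nodes form a subtree $H$ that contains the root, unless $H$ is empty. Write $\ell(H)$ for its total cost.

Suppose $H$ is nonempty. A *tip* is a heavy node with no heavy child. A *fringe* node is a non-heavy child of a heavy node. Let $h$ be the number of tips, and let $F$ be the sum of the squared widths of the fringe nodes.

Remove from $H$ the tips and the gates with two heavy children. At most $2h$ paths remain, and each gate on them has one fringe child. Cut each path into consecutive *runs*, closing a run as soon as the squared widths of its fringe children sum to at least $t^2$.

In each run this sum is at most $2t^2$, and each path has at most one unclosed run. Each tip has at most two fringe children. If $h'$ runs are closed, then
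$$h't^2\le F\le(2h'+4h)t^2.\tag{4}$$

**Upper bound.** Assume $\omega_L>0$, since otherwise all costs vanish. Take $t=\omega_L/L$ and suppose first that $H$ is nonempty.

Placing mass $\kappa\le1/L$ optimally inside a subformula of width $w'$ contributes $\sqrt{L\kappa}\,w'$ to the sum defining $\omega_L$. Three facts follow.

1. We have $h<L$. Otherwise, mass $1/L$ in each of $L$ tips would give $\omega_L>Lt$.
2. We have $\ell(H)\le\omega_L$. To see this, put mass $1/h$ below each tip.
3. We have $F\le Lt^2$. Otherwise, give each fringe node of width $w'$ the mass $w'^2/F<1/L$. This would give $\omega_L\ge\sqrt{LF}>Lt$.

By (4), there are at most $3L$ runs. A run acts on the value entering it from below as a unary Boolean function. That function is determined by two bits, obtained by feeding it true and false. If the costs on $H$ are set to zero, each of these bits is a constant or a formula of width at most $\sqrt2\,t$.

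Include also the fringe children of the tips. Then $f$ is a Boolean function of at most $8L$ formulas, each of width at most $\sqrt2\,t$. If $H$ is empty, the same holds with $f$ itself as the only formula.

By Theorem 4.1, each of these formulas has a $1/6$-approximation of cost at most $6\sqrt2\,t$ outside $H$. In the $\pm1$ scale its error is at most $1/3$. The outer function has degree at most $8L$. By Sherstov's theorem, it has a robust version of degree $O(L)$ and error $e^{-L}$. The composition costs at most $\ell(H)+O(Lt)=O(\omega_L)$.

**A product lemma.** Let $p$ approximate $f$ within $6^{-L}$. Suppose that fixing some variables turns $f$ into $G(g_1,\dots,g_j)$, where $1\le j\le L$. Here $G$ is a read-once formula that uses all its arguments, and the $g_i$ are formulas on disjoint variables, of widths $w_i$.

*Then $p$ has a monomial that meets every $g_i$, and whose part in $g_i$ costs at least $w_i/2$ in that formula.*

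To prove this, let $V_i$ be spanned by the constants and by the monomials of $g_i$ of cost less than $w_i/2$. The distance from $g_i$ to $V_i$ exceeds $1/6$. This follows from Theorem 4.1 if $w_i>0$, and from the fact that $g_i$ is nonconstant if $w_i=0$.

By (1), there is $\psi_i\perp V_i$ with $\|\psi_i\|_1\le1$ and $\langle\psi_i,g_i\rangle>1/6$. Let $\psi=\bigotimes_i\psi_i$.

In $\{0,1\}$ variables, the top coefficient of $G$ is $\pm1$, by induction on $G$. Every $\psi_i$ annihilates constants, so on the restricted cube
$$|\langle\psi,f\rangle|=\prod_i\langle\psi_i,g_i\rangle>6^{-L}.$$
Hence $\langle\psi,p\rangle\ne0$. So some monomial of $p$ has its part in $g_i$ outside $V_i$ for every $i$. This proves the lemma.

**Lower bound.** Let $p$ have error at most $6^{-L}$ and cost $D=D_{6^{-L}}$. Take any $t>3D/L$. If $H$ is empty, then $\omega_L\le\sqrt L\,w\le Lt$. Suppose now that $H$ is nonempty.

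Any collection of disjoint subformulas can be *isolated*. At each gate where exactly one child contains a selected subformula, fix the other child to be true under $\wedge$ and false under $\vee$. What remains is a read-once formula in the selected subformulas.

If $h\ge L$, isolate $L$ tips. Their costs are disjoint, so the lemma gives $D>Lt/2$, a contradiction. Thus $h<L$. Now isolate all the tips. Some monomial of $p$ meets every tip and so pays for all of $H$. Hence $\ell(H)\le D$.

Suppose next that $h'\ge L$, and choose $L$ closed runs. In each, the gates of one kind, $\wedge$ or $\vee$, have fringe children whose squared widths sum to at least $t^2/2$. Select those children and isolate them.

By associativity, the selected children of one run combine into a single conjunction or disjunction $g_i$. Its width is at least $t/\sqrt2$, counting only costs outside $H$. The lemma gives $D\ge Lt/(2\sqrt2)>D$, a contradiction. Thus $h'<L$, and (4) gives $F\le6Lt^2$.

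Finally, take any $\lambda$. A fringe subformula with mass $\kappa$ and width $w'$ contributes at most $\sqrt{L\kappa}\,w'$. By Cauchy–Schwarz,
$$\omega_L\le\ell(H)+\sqrt{LF}\le D+\sqrt6\,Lt.$$
This bound also covers the case of empty $H$. Letting $t$ decrease to $3D/L$ gives $\omega_L\le9D$. ∎

### A.5 Proof of Corollary 4.3

By Theorem 4.2, both $D_{\varepsilon/2}$ and $D_{2\varepsilon}$ are $\Theta(\omega)$.

For claim 1, apply Theorem 3.1 with $W=D_{\varepsilon/2}$. For large $K$, the interval $\hat I$ contains $Q$ and has length at most $2\varepsilon$.

For claim 2, take $W=D_{2\varepsilon}$. By (1), there are two distributions that agree on all monomials of cost less than $W$ and whose answers differ by more than $4\varepsilon$. The answers on the corresponding databases of Theorem 3.2 converge in probability to these values. An estimator with the guarantee would therefore distinguish the samples with advantage at least $1-2\delta-o(1)$. For large $K$, this contradicts Theorem 3.2. ∎

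### A.6 Proof of Theorems 5.1 and 5.2

Use equal rates $\theta=q/(4n)$, with $q=\gamma n^{m/(m+1)}$ and $W=m\ln(1/\theta)$. A monomial has cost at most $W$ exactly when it needs at most $m$ dimension tables. Moreover,
$$e^W/q=4^m/\gamma^{m+1}.\tag{5}$$

**Upper bounds.** For Theorem 5.1, take $\gamma$ to be a large constant and run Procedure 1 with failure probability $\delta/2$. By Theorem 3.1 and (5), the midpoint of $\hat I$ has error at most $\mathrm{err}(m)+O(\gamma^{-(m+1)/2})<\varepsilon$. Abort if some sample has more than $2q$ blocks. This has probability $o(1)$.

For Theorem 5.2, all the intervals contain $Q$ with probability at least $1-\delta$. The returned value is within relative error $\rho(\hat I)$ of every point of $\hat I$, which proves the guarantee.

In round $m$ we have $\gamma=\ln n$. If the profile is $\mu+o(1)$, Hoffman's bound, applied as in A.1, places $\hat I$ within $o(1)$ of $I_m(\mu)$. So the procedure stops by round $m$ when $n$ is large. Chernoff's bound controls the number of blocks read.

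**Lower bounds.** Choose $\mu_0,\mu_1,\mu_2$ that agree on all monomials needing at most $m-1$ dimension tables, as follows.

- For Theorem 5.1, use (1) to obtain $\mu_1,\mu_2$ with $\mathbb E_{\mu_2}f-\mathbb E_{\mu_1}f>2\varepsilon$, and put $\mu_0=\mu_1$.
- For Theorem 5.2, put $\mu_0=\mu$, and let $\mu_1,\mu_2$ attain the endpoints $\alpha<\beta$ of $I_{m-1}(\mu)$. Then $(1+\varepsilon)\alpha<(1-\varepsilon)\beta$.

In either case there is a threshold with the following property. With probability $1-o(1)$, every output above it is wrong on $\mathcal D_1$, and every other output is wrong on $\mathcal D_2$.

Take $\gamma$ to be a small constant, and cut the algorithm off after $q/2$ reads. The blocks are in uniformly random order, so each new address returns a uniformly random unread block of its table. With probability $1-o(1)$, the Bernoulli sample contains at least $q/2$ blocks of every table. It can then supply these replies.

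By Theorem 3.2 and (5), the outcomes of the truncated algorithm on the three databases are within total variation distance $C\gamma^{m+1}+o(1)$ of one another.

Suppose the algorithm finishes within $q/2$ reads on $\mathcal D_0$ with probability at least $1/2-o(1)$. Then it finishes on one particular side of the threshold with probability at least $1/4-o(1)$. Consequently it errs on $\mathcal D_1$ or on $\mathcal D_2$ with probability at least $1/4-C\gamma^{m+1}-o(1)$. For small $\gamma$ this exceeds $1/5$, a contradiction.

With probability $1-o(1)$, the profile of $\mathcal D_0$ is within $n^{-1/3}$ of $\mu_0$. So on some admissible database with such a profile, the algorithm reads more than $q/2$ blocks with probability at least $1/2$. This proves both lower bounds. ∎
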